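# A four-thirds law for clusterization in D-optimal designs for the heat equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian D-optimal designs often put many measurements at one location. It is tempting to believe that the number of such clusters reflects the number of prior eigenvectors that the data can inform. We test this belief on a standard example: inferring the initial condition of the 1D heat equation, with a Dirichlet boundary condition and prior $\mathcal N(0,(-\Delta)^{-1})$. The data are $m$ point measurements at time $T$, with independent Gaussian errors of variance $\sigma^2$. We fix $mT/\sigma^2$ and take $T$ small, so that $N\asymp T^{-1/2}$ eigenvectors lie above the noise level.

In this regime we prove that: (a) The optimal weighted design has order $N^{4/3}$ support points. (b) Once $m$ is large enough, depending on $T$, every D-optimal design with $m$ measurements uses order $N^{4/3}$ distinct locations. (c) Order $(x/\sqrt T)^{4/3}$ of these lie within distance $x$ of an end of the rod, for $C\sqrt T\le x\le 1/2$. The exponent is the one predicted by Abbott and Machta for capacity-achieving distributions. We derive it from a quantization rule for the rate at which the posterior variance flattens away from the boundary.

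## 1 Introduction

In an inverse problem, a function is inferred from a few noisy measurements of a physical process. Choosing where to measure is the problem of experimental design. One might expect a good design to spread its measurements out, but optimal designs often pile them up. This study counts the piles in a basic example.

### 1.1 D-optimal designs

A Bayesian design is *D-optimal* if it maximizes the expected Kullback–Leibler divergence between posterior and prior [5]. For a linear problem with Gaussian prior and Gaussian errors, this criterion is a log-determinant [2].

The criterion depends on the $m$ measurement locations only through their empirical distribution. Allowing any probability measure in its place, at the same total precision $m/\sigma^2$, gives the class of *weighted designs*.

### 1.2 The model: the 1D heat equation

Let $u_t=\Delta u$ on the rod $[0,1]$, with $u=0$ at both ends and $u(\cdot,0)\sim\mathcal N(0,(-\Delta)^{-1})$. We observe $u(x_i,T)$, $i=1,\dots,m$, with independent $\mathcal N(0,\sigma^2)$ errors. This is the running example of Daon [6].

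The prior covariance of $u(\cdot,T)$ has eigenvalues $\lambda_j=e^{-2\pi^2j^2T}/(\pi j)^2$. Throughout, we fix
$$\rho:=mT/\sigma^2>0,$$
which measures the signal-to-noise ratio at the diffusion length $\sqrt T$. The number of eigenvectors above the noise level is then
$$N:=\#\{j: m\lambda_j\ge\sigma^2\}\asymp T^{-1/2}.$$

### 1.3 Measurement clusterization

A design is *clustered* if some of its measurements coincide [15]. Daon [6] analyzed clusterization in a relaxed model, where a measurement is any functional of unit norm. There, a D-optimal design measures only the leading eigenvectors. He argued that point measurements cluster by the pigeonhole principle, and suggested that clusters are evidence of how many eigenvectors are relevant. He also noted that, with $k$ relevant eigenvectors, Carathéodory's theorem gives an optimal weighted design on at most $k(k+1)/2+1$ measurements.

Support sizes of designs in parametric models are studied in [4, 13, 16]. Those results do not count the clusters in our infinite-dimensional problem.

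The closest work concerns a different optimization problem. Mattingly et al. [12] found numerically, and Abbott and Machta [1] argued heuristically, that the capacity-achieving input of a Gaussian channel with amplitude bound $A$ has order $A^{4/3}$ atoms. Dytso et al. [7] proved bounds of orders $A$ and $A^2$. Firdaus, Barletta and Dytso [8] proved a lower bound of order $A^{4/3}$, and the preprints [17, 18] treat the asymptotics of the support size.

In the channel problem, the optimality condition is built from the unknown measure by Gaussian convolutions and a monotone function. Karlin's oscillation theorem therefore applies [7]. A posterior variance instead involves the inverse of an operator that depends on the design, and we know of no oscillation theorem for it.

### 1.4 Contribution

We answer two questions for the model of Section 1.2, with $\rho$ fixed and $T$ small.

1. **How many clusters are there?** The optimal weighted design has order $T^{-2/3}\asymp N^{4/3}$ support points. For $m\ge m_0(\rho,T)$, every D-optimal design with $m$ measurements has the same order of distinct locations. For $C\sqrt T\le x\le1/2$, order $(x/\sqrt T)^{4/3}$ of them lie in $[0,x]$. See Theorem 5.8.

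2. **Where does the exponent come from?** Informally, measure distance in diffusion lengths. Suppose the posterior variance falls short of its maximum by about $e^{-p(x)^2/2}$. This deficit decays at rate $a=pp'$, and the clusters have density about $p/2\pi$. Optimality forces $ap$ to be close to an odd multiple of $2\pi$. The product $p^2p'$ can therefore neither vanish nor drift upward, so $p\asymp x^{1/3}$. Proposition 4.4 is the precise form of this rule.

#### 1.4.1 Implications

In this regime the number of clusters per relevant eigenvector is unbounded. This does not depend on the threshold used to define $N$: lowering it by any power of $T$ admits only $O(N\sqrt{\log N})$ eigenvectors. The density of clusters is governed by the distance to the boundary, even at distances far beyond the diffusion length.

#### 1.4.2 Other contributions

Proposition 4.3 shows that where the posterior variance is very flat, the nonlinear optimality condition reduces to a linear one. Together with Proposition 4.4, it takes the place of an oscillation theorem.

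Several other tools are borrowed. Jensen's formula was used to count support points in [7, 14]. Local flatness was turned into a local lower bound on the support in [8]. The comparison in Lemma 5.6 is modeled on the sliding method [3].

### 1.5 Limitations

We treat one equation, one prior and one space dimension. The constants depend on $\rho$, and we do not prove that the number of clusters divided by $N^{4/3}$ converges. The threshold $m_0$ is not explicit. Our counts concern exact optimizers, and say nothing about designs that are only nearly optimal.

## 2 Preliminaries and Notation

### 2.1 Rescaling

Stretch the rod to $[0,L]$, where $L=(2T)^{-1/2}\ge2$. Put $k_j=\pi j/L$ and
$$o_x=\big(\sqrt{2/L}\;k_j^{-1}e^{-k_j^2/2}\sin k_jx\big)_{j\ge1}\in\ell^2 .$$
The prior covariance of $u(x/L,T)$ and $u(y/L,T)$ is $\langle o_x,o_y\rangle/L$.

A design corresponds to the measure $\mu=(\sigma^2L)^{-1}\sum_i\delta_{Lx_i}$, of mass $2\rho L$. A weighted design is any nonnegative measure of that mass on $[0,L]$. Let $A_\mu=\int_0^L o_xo_x^*\,d\mu$. The criterion and the rescaled posterior covariance are
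$$\Psi(\mu)=\tfrac12\log\det(I+A_\mu),\qquad \Gamma_\mu(x,y)=\langle o_x,(I+A_\mu)^{-1}o_y\rangle .$$
The kernel $\Gamma_\mu$ is odd and $2L$-periodic in each variable. We extend measures to $\mathbb R$ evenly and $2L$-periodically, and write $d(x)=\operatorname{dist}(x,L\mathbb Z)$.

### 2.2 Conventions

Let $\hat h(k)=\int h(x)e^{-ikx}dx$. The *spectrum* of $h$ is the support of $\hat h$, and $U(D)$ is the Fourier multiplier with symbol $U$. For test functions $\chi,\psi$ we write $\chi_Q(x)=Q\chi(Qx)$. The $\mathcal N(0,r)$ density is $G_r$, and $G=G_1$. Positive constants $c,C$ may depend on $\rho$, but not on $L$.

Asymptotic statements refer to an arbitrary sequence of problems, along which $L$ and all other data may vary. If a frequency $K$ tends to infinity, a quantity is *negligible* if it is $O(K^{-n})$ for every $n$. Since the sequence is arbitrary, such statements are uniform in the data.

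## 3 Optimality Conditions for Point Measurements

**Proposition 3.1.** There is a unique optimal weighted design $\mu$. It is symmetric about $L/2$ and has finite support in $(0,L)$. Let $\Gamma=\Gamma_\mu$, $v(x)=\Gamma(x,x)$, $v_*=\max v$ and
$$f:=v_*-v\ge0 .$$
Then:

1. $f$ is even and $L$-periodic, and $f=f'=0$ on the support of $\mu$.
2. $c\le v_*=f(0)\le C$.
3. $\Gamma$ and each of its derivatives are bounded uniformly in $L$. The function $f$ is entire, with $|f(x+iy)|\le Ce^{y^2}$.
4. Every unit interval has $\mu$-mass at most $C$.

*Proof.* The criterion is weakly continuous in $\mu$ and strictly concave in $A_\mu$. Its derivative in the direction $\delta_x$ is $v(x)/2$. So a maximizer exists and is supported where $v=v_*$, as in the equivalence theorem [10]. This is a finite subset of $(0,L)$, since $v$ is analytic, nonzero, and vanishes at $0$ and $L$. The products $\sin k_1x\sin k_jx$ span a dense subspace of $C_0(0,L)$, so $A_\mu$ determines $\mu$. This gives uniqueness, symmetry and part (1).

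Put $S_j=e^{-k_j^2}/k_j^2$, so that $(A_\mu)_{jj}\le4\rho S_j$. Part (2) follows from
$$2\rho Lv_*=\operatorname{tr}A_\mu(I+A_\mu)^{-1}\le\sum_j\min(1,4\rho S_j)\le CL,\qquad Lv_*\ge\int_0^Lv\ge\sum_j\frac{S_j}{1+4\rho S_j}\ge cL .$$

For part (3), we have $\|(I+A_\mu)^{-1/2}o_x\|^2\le v_*$ and $\|\partial^no_x\|\le C_n$ for $n\ge1$. Also $\|\partial o_{x+iy}\|\le Ce^{y^2/2}$, which we integrate vertically.

For $x$ in the support, $\int_0^L\Gamma(x,y)^2d\mu(y)\le v(x)=v_*$, while $\Gamma(x,y)\ge v_*/2$ for $|x-y|\le c$. This proves part (4). ∎

### 3.1 Comparison with a uniform design

Define a Schwartz function $\kappa$ by
$$\hat\kappa(k)=(k^2e^{k^2}+w)^{-1},$$
where $w>0$ is chosen so that $\kappa(0)=v_*$. By Proposition 3.1, $c\le w\le C$. Poisson summation shows that the uniform measure $w\,dx$ has posterior covariance
$$\Gamma_0(x,y)=\sum_{n\in\mathbb Z}\big[\kappa(x-y+2nL)-\kappa(x+y+2nL)\big].$$
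Put $v_0(x)=\Gamma_0(x,x)$ and $\nu=\mu-w\,dx$. The resolvent identity gives
$$v_0(z)-v(z)=\int_0^L\Gamma(z,x)\Gamma_0(z,x)\,d\nu(x)=\int_0^L\Gamma_0(z,x)^2d\nu(x)-\iint_{[0,L]^2}\Gamma_0(z,x)\Gamma(x,y)\Gamma_0(y,z)\,d\nu\,d\nu .\tag{1}$$

**Lemma 3.2.** If $d(x_0)\to\infty$, then $f(x_0)\to0$. Moreover, $\chi*\nu(x_0)\to0$ uniformly for $\chi$ in a bounded set of Schwartz functions.

*Proof.* Assume $x_0\in[0,L]$ and let $s=d(x_0)/4$. Take a $1/s$-Lipschitz cutoff $\zeta$ that equals one within distance $s$ of $x_0$ and vanishes beyond distance $2s$.

We have $\int\zeta^2f\,d\nu=-w\int\zeta^2f\le0$, and $\int\zeta^2(v_*-v_0)\,d\nu\to0$. Insert (1) and symmetrize:
$$\iint\zeta(x)\zeta(y)\,\Gamma\Gamma_0\,d\nu\,d\nu\le\frac12\iint(\zeta(x)-\zeta(y))^2|\Gamma\Gamma_0|\,d|\nu|\,d|\nu|+o(1)\le \frac Cs+o(1).$$

By Schur's test, the kernel $\Gamma_0$ has norm at most $C$ on $L^2(\mu)$. Hence $I+A_\mu\preceq C(I+A_{w\,dx})$, so $\Gamma-c\Gamma_0$ is a positive semidefinite kernel. By the Schur product theorem we may replace $\Gamma\Gamma_0$ on the left by $c\Gamma_0^2$. Up to $o(1)$, we may then replace $\Gamma_0$ by $\kappa(x-y)$. Thus
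$$\int(\hat\kappa*\hat\kappa)\,|\widehat{\zeta\nu}|^2\,dk\to0 .$$

Since $\hat\kappa*\hat\kappa>0$, we get $\chi*\nu(x_0)\to0$ for Schwartz $\chi$ with compact spectrum. The general case follows by density, because bounded sets of Schwartz functions are precompact. Finally, $v_0(x_0)-v(x_0)=\int_{\mathbb R}\Gamma(x_0,y)\kappa(x_0-y)\,d\nu(y)\to0$. ∎

### 3.2 The variance deficit as a Gaussian convolution

Let $q(k)=(k^2+we^{-k^2})^{-1}$, and define $M$ and $R$ by
$$\hat M(k_1,k_2)=q(k_1)q(k_2)e^{-(k_1-k_2)^2/2},\qquad R(k)=\frac1{2\pi}\int\hat M(k/2+s,\,k/2-s)\,ds .$$
The function $M$ is continuous and rapidly decreasing. The function $R$ is even and positive, and is the Fourier transform of $x\mapsto M(x,x)$.

At infinity, $q(k)-k^{-2}$ has Gaussian decay. Treating $|s|\le|k|/4$ and $|s|>|k|/4$ separately, we find
$$R(k)\asymp(1+|k|)^{-4},\qquad |R^{(n)}(k)|\le C_n(1+|k|)^{-4-n},\qquad \frac{\hat M(k/2+s,k/2-s)}{R(k)}=\sqrt{8\pi}\,e^{-2s^2}+U(k,s),\tag{2}$$
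where $U$ and each of its derivatives are $O((1+|k|)^{-1}e^{-s^2})$.

**Proposition 3.3.** We have $f=G*\eta+\iota$, where $\eta$ is real, $\|\eta\|_\infty\le C$, and
$$\eta=R(D)\nu-\eta_2+\eta_\partial,\qquad \eta_2(t)=\iint_{\mathbb R^2}M(x-t,y-t)\Gamma(x,y)\,d\nu\,d\nu,\qquad|\eta_\partial|\le C_n(1+d)^{-n}\ \text{ for all } n .$$
The function $\iota$ is entire. It satisfies $|\iota|+|\iota'|+|\iota''|\le Ce^{-d^2/4}$ on $\mathbb R$, and $|\iota(x+iy)|\le Ce^{(y^2-d(x)^2)/2}$ for $|y|\le d(x)$.

*Proof.* Taking Fourier transforms shows that
$$\kappa(x-z)\kappa(y-z)=\int G(z-t)M(x-t,y-t)\,dt .$$
Unfold the last two integrals in (1) to the line. The double integral is $G*\eta_2$. The single integral is
$$\sum_\pi\pm\int_{\mathbb R}\kappa(z-x)\kappa(z-\pi x)\,d\nu(x),$$
where $\pi$ runs over the group generated by reflections in the points of $L\mathbb Z$. The identity element contributes $G*R(D)\nu$. The other elements contribute to $\eta_\partial$, by the decay of $M$.

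It remains to treat
$$v_*-v_0(x)=\sum_n\kappa(2(x-nL))-\sum_{n\ne0}\kappa(2nL).$$
The constant sum goes into $\eta_\partial$. For the first sum, write
$$\hat\kappa(k)=\int_1^2e^{-tk^2}dt+e^{-2k^2}\,\frac{1-wq(k)}{k^2}.$$
The last fraction is smooth, and it is integrable together with all its derivatives. Its contribution to $\kappa(2x)$ is therefore $G$ convolved with a rapidly decreasing function, and it goes into $\eta_\partial$. What remains is
$$\iota(x)=\sum_n\int_1^2(4\pi t)^{-1/2}e^{-(x-nL)^2/t}\,dt,$$
which satisfies the stated bounds. ∎

## 4 Answer to Question 2: A Quantization Rule

### 4.1 Spectral gaps

**Definition 4.1.** Let $K\to\infty$. We say $\eta$ has *gap $K$ on an interval $I$* if $\langle\eta,h\rangle$ is negligible for all $h$ with the following properties: the spectrum of $h$ lies in $[-K,K]$, $\|h\|_1\le K^{O(1)}$, and $\int_{\mathbb R\setminus I}|h|$ is negligible.

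We detect gaps through $V_r(y,k)=\int G_r(t-y)e^{-ikt}\eta(t)\,dt$. Since $G*\eta=f-\iota$, completing the square gives
$$|V_1(y,k)|=e^{-k^2/2}|(f-\iota)(y+ik)|,\qquad|V_r(y,k)|\le e^{\frac{k^2r}{2(r-1)}}\,(G_{r-1}*|f-\iota|)(y)\quad(r>1).\tag{3}$$

**Lemma 4.2.** Fix $\gamma\in(0,1)$ and let $1\le r\le2K$. Suppose $V_r$ is uniformly negligible for $|k|\le K+K^\gamma$ and $\operatorname{dist}(y,I)\le K^{3/4}$. Then $\eta$ has gap $K$ on $I$.

*Proof.* Let $V_r^h$ be the same transform of $h$. Plancherel's theorem gives Moyal's formula [9]:
$$\langle\eta,h\rangle=\sqrt{r/\pi}\iint V_r(y,k)V_r^h(y,-k)\,dy\,dk .$$
On the stated region, $\iint|V_r^h|\le K^{O(1)}$. Off it, $V_r$ is bounded, and $\iint|V^h_r|$ is negligible by the Gaussian decay of $G_r$ and $\hat G_r$. ∎

The next result removes the nonlinear term. At frequency $Q$, the term $\eta_2$ is quadratic in the part of $\nu$ near frequency $Q/2$. Smallness therefore propagates from low frequencies to high ones.

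**Proposition 4.3.** Suppose $d(x_0)\ge cK$, and $\eta$ has gap $K$ on $[x_0-K^{3/4},x_0+K^{3/4}]$. Fix a Schwartz function $\chi$.

1. If its spectrum lies in $[-1,1]$, then $\chi_K*\nu(x_0)$ is negligible.
2. If its spectrum lies in $[-\frac32,\frac32]$, then $\chi_K*(\nu-R(D)^{-1}\eta)(x_0)$ is negligible.

*Proof.* Fix an even Schwartz function $\psi$ with spectrum in $[-1,1]$ and $\hat\psi=1$ on $[-0.9,0.9]$. We first show that if $\chi$ has spectrum in $[-1,1]$, then for all $Q\ge1$, $y$ and $n$,
$$|\chi_Q*R(D)^{-1}\eta_2(y)|\le C\sup_{|y'-y|\le\sqrt Q}|\psi_{2Q/3}*\nu(y')|^2+C_nQ^{-n}.\tag{4}$$

The left side is $|\iint H\,d\nu\,d\nu|$, where
$$H(x_1,x_2)=\Pi(y-x_1,y-x_2)\Gamma(x_1,x_2),\qquad\hat\Pi(k_1,k_2)=\hat\chi\Big(\frac{k_1+k_2}Q\Big)\frac{\hat M(k_1,k_2)}{R(k_1+k_2)} .$$
By (2), $\hat M/R$ is the transform of a measure with finite absolute moments of all orders. Indeed, its first term gives a Gaussian measure on a line, and $U$ lies in every Sobolev space. So each absolute moment of $\Pi$ is bounded uniformly in $Q$.

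The Gaussian decay in $k_1-k_2$ confines the spectrum of $\Pi$ to $[-0.55Q,0.55Q]^2$, up to $O(Q^{-n})$ in every Schwartz seminorm. By Proposition 3.1, $\Gamma$ is uniformly within $O(Q^{-n})$ of a function with spectrum in $[-0.05Q,0.05Q]^2$. We may therefore replace each factor $\nu$ by $\psi_{2Q/3}*\nu$, at cost $O(Q^{-n})$. This function is $O(Q)$ everywhere, and $H$ has mass $O(Q^{-n})$ outside the square $|x_i-y|\le\sqrt Q$. This proves (4).

Fix $n$ and a large constant $Q_*$. Let $Q_j=(2/3)^jK$, and stop at the index $J$ with $Q_J\in[Q_*,\frac32Q_*)$. Put
$$e_j=\sup\Big\{|\psi_{Q_j}*\nu(y)|:\ |y-x_0|\le2\sqrt K+\sum_{i<j}\sqrt{Q_i}\Big\}.$$
All these radii are $O(\sqrt K)$.

Write $\nu=R(D)^{-1}(\eta+\eta_2-\eta_\partial)$. Each absolute moment of $R(D)^{-1}\psi_Q$ is $O(Q^5)$. So the contribution of $\eta$ is negligible by the gap, and that of $\eta_\partial$ is negligible because $d(x_0)\ge cK$. By (4), eventually
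$$e_j\le Ce_{j+1}^2+C_nQ_j^{-n}\qquad(j<J),$$
with constants independent of $Q_*$.

Lemma 3.2 gives $e_J\to0$. If $Q_*$ is large, downward induction then gives $Ce_j\le\frac12(2/3)^n$ for all $j$. Hence $e_jQ_j^n\le\frac12e_{j+1}Q_{j+1}^n+C_n$, and $e_0,e_1=O(K^{-n})$. Apply (4) once more, with $Q=K$ for part (1) and with $Q=3K/2$ for part (2). ∎

### 4.2 The rule

Put $F=f+e^{-d^2/4}$. This function is positive, and it is bounded and Lipschitz uniformly in $L$. We test it against weights
$$\omega(x)=\exp\Big(\frac{p^2}2+a(x-x_0)-\frac\beta2(x-x_0)^2\Big).\tag{5}$$
Hypothesis (6) below says, in an averaged sense, that near $x_0$ the function $F$ has size $e^{-p^2/2}$ and decay rate $a$.

**Proposition 4.4.** Fix $B>1$ and $\gamma\in(0,\frac14)$, and write $\alpha=1+|a|$. Suppose that $p\to\infty$, $a=o(p)$, $0<\beta\le p^{-2}$, $\sqrt p\le\ell\le p^{3/2}/\alpha$, and
$$\int\omega F=1,\qquad\int\omega F\,e^{|x-x_0|/\ell}\le B.\tag{6}$$
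Put $W=p+\ell p^\gamma$ and $\varepsilon=C_0\alpha W/p^2+p^{\gamma-1}$, where $C_0$ is a large absolute constant. Note that $\varepsilon\to0$. Then eventually
$$1-e^{-a^2/2}\le C(\beta p^2+\varepsilon),\tag{7}$$
and, if $|a|\le1$,
$$1+\cos(ap/2)\le C(\beta p^2+\beta p\ell+|a|\varepsilon p+\varepsilon).\tag{8}$$
The constant $C$ depends only on $\rho$ and $B$.

*Proof.* Translate so that $x_0=0$, and let $g=\omega\cdot(G*\eta)=\omega f-\omega\iota$. Note that $|g|\le C\omega F$.

**Step 1: the boundary is far away.** For $|x|\le11W$ we have $\log\omega=p^2/2+o(p^2)$. By (6), no point of $L\mathbb Z$ lies in $[-10W,10W]$. So $d\ge5p$ on $[-5W,5W]$.

Using this bound inside that interval and (6) outside it, we see that $\omega e^{-d^2/4}$ is negligible in $L^1$. So are $\omega\iota$ and its first two derivatives. The pairing of a function $h$ with $\nu$ or $\eta$ is at most $C(\|h\|_1+\|h'\|_1)$. Since $f=f'=0$ on the support of $\mu$, we obtain, up to negligible errors,
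$$\int g=1,\qquad\langle\nu,g\rangle=-w,\qquad\langle\nu,g'\rangle=0.\tag{9}$$

**Step 2: the design has no frequencies much below $p$.** Let $r=p/\alpha$, which tends to infinity. For $|y|\le4W$ and $|k|\le(1-\varepsilon)p$, (3) gives
$$|V_r(y,k)|\le e^{\frac{k^2r}{2(r-1)}}\,\|g\|_1\sup_t\frac{G_{r-1}(t-y)}{\omega(t)}\le Ce^{(k^2-p^2)/2+30\alpha W}\le Ce^{-\varepsilon p^2/4}.$$
By Lemma 4.2, $\eta$ has gap $K=(1-2\varepsilon)p$ on $[-3W,3W]$. So Proposition 4.3 applies throughout $[-2W,2W]$. Taking $\chi\ge0$ in its first part shows that intervals of length $1/p$ there have $\mu$-mass $O(1/p)$.

Call $h$ *localized* if $\|h\|_1\le p^{O(1)}$ and its mass outside $[-tW,tW]$ is negligible for every fixed $t>1$. For localized $h$ with spectrum in $[-1.2p,1.2p]$, we conclude that, up to negligible errors,
$$|\langle\nu,h\rangle|\le C\|h\|_1,\qquad\langle\eta,h\rangle=\langle\nu,R(D)h\rangle.\tag{10}$$
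If the spectrum lies in $[-K,K]$, then both $\langle\nu,h\rangle$ and $\langle\eta,h\rangle$ are negligible.

**Step 3: $g$ has no frequencies much above $p$.** By (6), $\hat g(k+i\xi)$ is bounded for $|\xi|\le1/(2\ell)$. We claim that in this strip
$$|\hat g(k+i\xi)|\le C\exp\Big(-\frac{k^2-p^2}{20\alpha\ell}\Big)\qquad\text{for }|k|\ge(1+\varepsilon)p.\tag{11}$$

Write $\hat g(k+i\xi)=\int I(y)\,dy$, where $I(y)=\int e^{-ikx+\xi x}g(x)G_r(x-y)\,dx$. As a function of $x$, the kernel $e^{\xi x}\omega(x)G_r(x-y)G(x-t)$ is a Gaussian of variance $(1+\beta+1/r)^{-1}$. Since $\eta$ is bounded,
$$|I(y)|\le C\exp\Big(\frac{p^2}2+\alpha|y|+\frac{r\alpha^2}2-\frac{k^2}{2(1+\beta+1/r)}\Big)\le C\exp\Big(-\frac{k^2-p^2}4+\alpha|y|+2\alpha p\Big).$$
Let $Y=(k^2-p^2)/(8\alpha)$, so $Y\ge C_0W/4$. For $|y|\le Y$, the last bound is at most $Ce^{-(k^2-p^2)/16}$. By (6) and $r\le\ell^2$, we have $\int_{|y|>Y}|I|\le Ce^{-Y/(2\ell)}$. This proves (11).

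Call $h$ *admissible* if $\|h\|_1\le C$ and $h$ is localized with spectrum in $|k|\le(1+2\varepsilon)p$, up to an error that is negligible in $L^1$ together with its derivative.

For $0\le\tau\le\beta$, define $g_\tau$ by $\hat g_\tau=e^{\tau k^2/2}\hat g$. The right side of (11) is negligible, and since $\alpha\ell\le p^{3/2}$, it absorbs the factor $e^{\tau k^2/2}$. Shifting the contour gives $|g_\tau(x)|\le p^Ce^{-|x|/(2\ell)}$. Thus $g_\tau$ and $g'/p$ are admissible. Inserting a smooth frequency cutoff at scale $p$ gives the Bernstein bounds
$$\|g_\tau-g\|_1\le C\beta p^2+\text{negligible},\qquad\|(1+|x|)g'\|_1\le Cp\ell.\tag{12}$$

**Step 4: only frequencies near $\pm p$ matter.** Let $\zeta$ be a smooth cutoff at scale $\varepsilon p$. It equals one within $2\varepsilon p$ of $\pm p$, and vanishes beyond distance $3\varepsilon p$ from these points. By Step 2, replacing an admissible $h$ by $\zeta(D)h$ changes its pairings with $\nu$ and $\eta$ negligibly.

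The multiplier $(R(k)/R(p)-1)\zeta(k)$ has a kernel of $L^1$ norm $O(\varepsilon)$. So (10) gives, for admissible $h$,
$$\langle\eta,h\rangle=R(p)\big(\langle\nu,h\rangle+O(\varepsilon)\big).\tag{13}$$
Similarly, $\big(e^{iks}-\cos ps-i(k/p)\sin ps\big)\zeta(k)$ has a kernel of norm $O(|s|\varepsilon p+\varepsilon)$. By (9),
$$\langle\nu,g(\cdot+s)\rangle=-w\cos ps+O(|s|\varepsilon p+\varepsilon)\qquad(|s|\le1).\tag{14}$$

**Step 5: symmetry and positivity.** For $t\in\{\frac12,1\}$ let $h_t=\omega^{1-t}\cdot G*(\omega^t\eta)$. Convolution with $G$ is symmetric and positive semidefinite, so
$$\langle\eta,h_1\rangle=\langle\eta,g\rangle,\qquad\langle\eta,h_{1/2}\rangle\ge0.\tag{15}$$

We now express $h_t$ through $g$. Put
$$b=\frac1{1+\beta},\qquad s=\frac{b^2}{b+t\beta},\qquad\tau=b-s\in[0,\beta],$$
$$z(x)=ba+\frac sb\big(x+(t-b)a\big),\qquad\vartheta=\frac{t(1+b-t)}{b+t\beta}=t(2-t)+O(\beta).$$
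Since $\omega(z)G(z-y)=(G*\omega)(y)\,G_b(z-b(y+a))$, we have
$$g_\tau(z)=\int(G*\omega)(y)\,G_s(z-b(y+a))\,\eta(y)\,dy .$$
At $z=z(x)$, this kernel depends on $y$ only through the factor $\exp\big((x+ta)y-(1+t\beta)y^2/2\big)$. The same is true of the kernel of $h_t(x)$. Comparing the two kernels at $y=x$ gives the exact identity
$$h_t(x)=\sqrt{s/b}\;e^{-\vartheta(a-\beta x)^2/2}\,g_\tau(z(x)).$$

Let $\tilde h_t=e^{\vartheta a^2/2}h_t$. Since $\beta|a|\ell\to0$, the estimates of Step 3 show that $\tilde h_t$ and $g\circ z$ are admissible. On $[-2W,2W]$, the factor multiplying $g_\tau\circ z$ in $\tilde h_t$ is $1+O(\varepsilon)$. So (12) gives $\|\tilde h_t-g\circ z\|_1\le C(\beta p^2+\varepsilon)$. By (10) and (13),
$$\langle\eta,h_t\rangle=R(p)\,e^{-\vartheta a^2/2}\big(\langle\nu,g\circ z\rangle+O(\beta p^2+\varepsilon)\big),\qquad\langle\eta,g\rangle=R(p)\big(-w+O(\varepsilon)\big).\tag{16}$$

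Take $t=1$. Since $f\ge0$ and $\mu\ge0$, we have $\langle\nu,g\circ z\rangle\ge-w-O(\varepsilon)$. Also $\vartheta a^2=a^2+O(\varepsilon)$. Now (15) and (16) give (7).

Suppose $|a|\le1$, and let $E$ be the bracket in (8). We may assume $E$ is small. By (12), $\|g\circ z-g(\cdot+ta)\|_1\le C\beta p\ell$. So (14) gives
$$\langle\nu,g\circ z\rangle=-w\cos(tap)+O(E).$$
The two relations (15) now yield $\cos(ap)\ge1-CE$ and $\cos(ap/2)\le CE$. Together they give (8). ∎

## 5 Answer to Question 1: Counting the Clusters

Let $Z(X)$ be the number of zeros of $f$ in $[0,X]$, counted with multiplicity. We will repeatedly use the following fact:
$$\text{if } s\ge1\text{ and }F(x)\ge e^{-Cs^2},\text{ then $f$ has }O(s^2)\text{ zeros in }[x-s,x+s].\tag{17}$$
Indeed, either $f(x)\ge\frac12e^{-Cs^2}$, or a point of $L\mathbb Z$, where $f\ge c$, lies within $O(s)$ of $x$. Apply Jensen's formula at the corresponding point, using $|f(x+iy)|\le Ce^{y^2}$.

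### 5.1 There are many clusters

**Proposition 5.1.** If $p\ge1$ and $F(x)\ge e^{-p^2}$, then $d(x)\le Cp^3$ and $Z(d(x))\le Cp^4$. In particular,
$$F\le Ce^{-cd^{2/3}}.\tag{18}$$

*Proof.* We claim that for $p$ above a constant $p_0$, there is a point $x'$ such that $F(x')\ge e^{-p^2/4}$, $|x-x'|\le Cp^3$, and $f$ has at most $Cp^4$ zeros between $x$ and $x'$.

The claim suffices. Iterating it with $p,p/2,p/4,\dots$ leads to a point where $F\ge e^{-p_0^2}$. By Lemma 3.2, that point lies at bounded distance from $L\mathbb Z$. We then sum the geometric series, and use that $f$ is even and $L$-periodic.

To prove the claim, let $\beta=\delta/p^2$ for a small constant $\delta$, and put
$$\Lambda(y)=\log\int e^{-\beta(t-y)^2/2}F(t)\,dt .$$
Start at $y_0=x$. Let $y_{j+1}$ maximize $\Lambda(y)-\beta(y-y_j)^2/2$, and put $s_j=|y_{j+1}-y_j|$. Then $\Lambda(y_{j+1})\ge\Lambda(y_j)+\beta s_j^2/2$. Since $F$ is bounded and Lipschitz, $\Lambda(y_0)\ge-3p^2$ and $\Lambda\le p^2$. Hence $\sum s_j^2\le Cp^4$.

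Let $\omega_j(t)=\exp\big(-\Lambda(y_{j+1})-\beta(t-y_{j+1})^2/2\big)$, so that $\int\omega_jF=1$. Comparing the maximizer $y_{j+1}$ with $y_{j+1}\pm\beta^{-1/2}$ gives
$$\int\omega_jF\,e^{\sqrt\beta|t-y_{j+1}|}\,dt\le2e^{1+\sqrt\beta s_j}.\tag{19}$$

Suppose that $\Lambda(y_{j+1})<-p^2/8$ and $s_j\le p$. Then Proposition 4.4 applies with $a=0$, $\ell=\beta^{-1/2}$, $B=2e^2$, and with $p^2$ replaced by $-2\Lambda(y_{j+1})\in[p^2/4,6p^2]$. Inequality (8) reads $2\le C\sqrt\delta+o(1)$. This is false for small $\delta$ and large $p$.

Hence $\Lambda(y_J)\ge-p^2/8$ for some $1\le J\le Cp^2$. By Cauchy–Schwarz, $\sum_{j<J}s_j\le Cp^3$.

By (19), half the mass of $\omega_jF$ lies within $C(p+s_j)$ of $y_{j+1}$. So there is a point in this range with $F\ge cp^{-1}e^{\Lambda(y_{j+1})}$. The last of these points serves as $x'$. Applying (17) at each of them bounds the number of zeros between $x$ and $x'$ by $C\sum_{j<J}(p+s_j)^2\le Cp^4$. ∎

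**Lemma 5.2.** Under the hypotheses of Proposition 4.3, for each fixed $\delta>0$, the measure $\mu$ eventually has an atom within $(\pi+\delta)/K$ of $x_0$.

*Proof.* Choose a real even $\hat\psi\in C_c^\infty(-\frac12,\frac12)$ that is close to $\cos\pi k$ in $H^1$. Then $\int x^2\psi^2<(\pi+\delta)^2\int\psi^2$.

The function $\chi=((\pi+\delta)^2-x^2)\psi^2$ has spectrum in $[-1,1]$ and positive integral. So $\chi_K*\mu(x_0)\to w\int\chi>0$. But $\chi\le0$ for $|x|\ge\pi+\delta$. ∎

**Corollary 5.3.** Every $x$ with $d(x)\ge C$ lies within $Cd(x)^{-1/3}$ of an atom of $\mu$.

*Proof.* By (3) and (18), $|V_2(y,k)|\le Ce^{k^2-cd(y)^{2/3}}$. Apply Lemmas 4.2 and 5.2 with $K=c'd(x)^{1/3}$, where $c'$ is small. ∎

### 5.2 The deficit does not decay too fast

For the upper bound we need points far from the boundary at which $F$ is not too small. We rule out fast decay in stages.

Fix a sequence $L\to\infty$. By Proposition 3.1, we may pass to a subsequence along which $f$ converges locally uniformly on $\mathbb C$. The limit $f_\infty$ is entire, $f_\infty\ge0$ on $\mathbb R$, and $f_\infty(0)>0$. Put $F_\infty=f_\infty+e^{-x^2/4}$. In this subsection, constants may depend on the subsequence.

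**Lemma 5.4.** There is no $c>0$ for which $F_\infty(x)=O(e^{-cx^2})$.

*Proof.* Consider the indicator $H(\theta)=\limsup_{t\to\infty}t^{-2}\log|f_\infty(te^{i\theta})|$, which is even. We use three standard facts about a nonzero entire function bounded by $Ce^{C|z|^2}$ [11, Ch. I]:

- $H$ is finite and continuous.
- $\log|f_\infty(te^{i\theta})|\le(H(\theta)+o(1))t^2$, uniformly in $\theta$.
- On $(-\pi/4,\pi/4)$, the ratio $H(\theta)/\cos2\theta$ is a convex function of $\tan2\theta$.

Proposition 3.3 gives $H\le\frac12\sin^2\theta$ on $[0,\pi/4]$. Suppose $H(0)<0$. Let $\theta_*>0$ be the first point of equality, or $\pi/4$ if there is none.

In the variable $s=\tan2\theta$, the convex function $H/\cos2\theta$ lies below $(\sqrt{1+s^2}-1)/4$. If $\theta_*<\pi/4$, it touches this function at $\theta_*$. Comparing slopes there, or at $s=\infty$ if $\theta_*=\pi/4$, gives
$$H'(0+)\le\sin\theta_*\cos\theta_*<\tan\theta_*.\tag{20}$$

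Fix $0<\theta<\theta_*$. For large $x$ and $|k|\le x\tan\theta$, we have $|f_\infty(x+ik)|\le e^{k^2/2-cx^2}$. For each $x$, take $L$ large enough that this bound holds for $f$, up to a factor 2, wherever the real part lies in $[x/2,2x]$. Then (3) with $r=1$, Lemma 4.2 and Lemma 5.2 apply, with $K=x\tan\theta'$ for any fixed $\theta'<\theta$. It follows that consecutive real zeros of $f_\infty$ near $x$ are at most $(2\pi+o(1))/(x\tan\theta_*)$ apart. Each of them is at least double.

Now choose $x\to\infty$ with $\log f_\infty(x)=(H(0)+o(1))x^2$. Apply Jensen's formula on the disc with center $x$ and radius $\delta x$. Dividing by $x^2$ and letting $x\to\infty$ gives
$$\frac{2\delta}\pi\tan\theta_*\le\frac{2\delta}\pi H'(0+)+o(\delta).$$
Here the left side comes from the real zeros, and the right side from the mean over the circle. Letting $\delta\to0$ contradicts (20). ∎

**Lemma 5.5.** There is an $a>0$ for which $F_\infty(x)$ is not $O(e^{-ax})$ as $x\to+\infty$.

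*Proof.* Suppose otherwise. Then $\Lambda(a)=\log\int e^{ax}F_\infty$ is finite for all $a>0$. Put $p(a)^2=2(a\Lambda'-\Lambda)$. We have
$$(p^2)'=2a\Lambda''>0,\qquad(\Lambda/a)'=p^2/(2a^2).$$
If $p^2\le Ca^2$ for all large $a$, then $\Lambda\le Ca^2$. Since $F_\infty$ is Lipschitz, this contradicts Lemma 5.4. So there are values $a_0\to\infty$ with $p(a_0)/a_0\to\infty$.

Set $a_{j+1}=a_j(1+p(a_j)^{-1/2})$, and stop at the first $j$ with $p(a_{j+1})\le2p(a_j)$. Up to that point $a_{j+1}\le2a_0$. Since $p(2a_0)$ is finite, the process does stop.

Write $\bar p=p(a_j)$ and $\ell=\bar p^{3/2}/(4a_j)$. On $[a_j,a_{j+1}]$, the derivative $\Lambda'$ increases by at most $2\bar p^2/a_j$. This interval contains at least $\bar p/9$ disjoint intervals of length $2/\ell$. So on one of them, say $[a-1/\ell,a+1/\ell]$, the increase of $\Lambda'$ is at most $\ell$.

Put $x_0=\Lambda'(a)$ and $p=p(a)$. The weight $e^{ax-\Lambda(a)}$ has the form (5) with $\beta=0$. It satisfies (6) for $F_\infty$, with $B=2e$. Now set $\beta=p^{-4}$, take $L$ large enough, and renormalize. This changes $p^2$ by $o(1)$, and (6) holds for $F$ with $B=6$. Since $a\to\infty$ and $a=o(p)$, inequality (7) gives $1\le o(1)$, a contradiction. ∎

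Let $\bar F(x)=\frac12\int_{x-1}^{x+1}F$, and define $\bar F_\infty$ in the same way. For large $P$, let $Y(P)$ be the least $y\ge0$ such that $\bar F_\infty\le\frac12e^{-P^2/2}$ on $[y,\infty)$. By (18), $Y(P)$ is finite, and for all $L$ large enough in terms of $P$,
$$\bar F<e^{-P^2/2}\ \text{ on }\{d\ge Y(P)\},\qquad\bar F(Y(2P))>e^{-3P^2}.\tag{21}$$

**Lemma 5.6 (Sliding).** Let $0<\theta\le1$, and let $S>0$ satisfy $S\,(Y(2P)-Y(P))\ge8P^{2+\theta}$. Suppose (21) holds and $Y(2P)\le X\le L/2$. Then there are $x_0\in[0,L/2]$ and $p$ with
$$P\le p\le(3SX)^{1/(2+\theta)},\qquad\bar F(x_0)=e^{-p^2/2},\qquad x_0\ge\frac{p^2}{3a},\quad\text{where }a:=Sp^{-\theta}.$$
Moreover, for each $\beta\ge6\theta a^2/p^2$, one of the following holds:

1. $x_0\ge X-4a/\beta$.
2. The weight (5) satisfies $\omega\bar F\le Ce^{-\beta(x-x_0)^2/8}$ on $\mathbb R$.

*Proof.* Let
$$\phi(y)=\tfrac12\big((2+\theta)Sy_+\big)^{2/(2+\theta)},\qquad\Phi_s(x)=\phi\big(\min(d(x),X)-s\big).$$
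At the point $y$ where $\phi(y)=p^2/2$, we have $\phi'(y)=Sp^{-\theta}=a$ and $y=p^2/((2+\theta)a)$.

Consider the maximum of $\bar Fe^{\Phi_s}$ over $\{d\ge Y(P)\}$. By (21), it exceeds one at $s=Y(P)$ and is less than one at $s=X$. Choose $s$ for which it equals one, and let $x_0\in[0,L/2]$ attain it. Define $p$ by $\Phi_s(x_0)=p^2/2$. This gives the first assertions. Since $\Phi_s=0$ where $d<Y(P)$, we also have $\bar F\le Ce^{-\Phi_s}$ on $\mathbb R$.

Suppose $x_0<X-4a/\beta$. For $0\le b\le1$ and real $t$, we have $(1+t)_+^b\ge1+bt-(1-b)t^2$. Hence
$$\phi(x-s)\ge\Pi(x):=\frac{p^2}2+a(x-x_0)-\frac\beta4(x-x_0)^2 .$$
For $x\le X$, it follows that $\Phi_s(x)\ge\Pi(x)$. For $x\ge X$,
$$\Phi_s(x)\ge\Pi(2X-x)\ge\Pi(x)-2a(x-X)\ge\Pi(x)-\frac\beta8(x-x_0)^2 ,$$
where the last step uses $(x-x_0)^2\ge4(x-X)(X-x_0)$. So the second alternative holds. ∎

We record how this lemma feeds Proposition 4.4. Suppose that $a$ is bounded, $p^{-3}\le\beta\le\frac12p^{-2}$, and the second alternative holds. Then
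$$\int\omega F\ge c,\qquad\int\omega Fe^{\sqrt\beta|x-x_0|}\le C\beta^{-1/2}.$$
Normalizing $\omega$ changes $p^2$ by $O(\log p)$. By Jensen's inequality, (6) then holds with
$$B=e,\qquad\ell=3\beta^{-1/2}\log p.\tag{22}$$

### 5.3 There are not too many clusters

**Proposition 5.7.** We have $Z(X)\le CX^{4/3}$ for $1\le X\le L/2$, where $C$ depends only on $\rho$.

*Proof.* By (17), $Z(X)\le CX^2$. So if the claim fails, then $\sup_XZ(X)/X^{4/3}\to\infty$ along some sequence $L\to\infty$. It is therefore enough to prove a bound along the subsequence of Section 5.2. We slide twice.

**First slide.** By Lemma 5.5, $Y(P)$ is not $o(P^2)$. So for some $c_1\in(0,1)$, there are arbitrarily large $P$ with $Y(2P)-Y(P)\ge c_1P^2$.

Apply Lemma 5.6 with a small $\theta\le\frac1{10}$, with $S=8P^\theta/c_1$, and with $\beta=6\theta a^2/p^2$. Then $p^{-\theta}\le a\le8/c_1$.

Suppose the second alternative occurs for arbitrarily large $P$. Apply Proposition 4.4 with (22) and $\gamma=\frac1{10}$. Here $\varepsilon=O(p^{-0.8}\log p)=o(a^2)$, so (7) reads
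$$1-e^{-a^2/2}\le(C\theta+o(1))\,a^2,$$
with $C$ independent of $\theta$. Since $a\le8/c_1$, this is false for small $\theta$. Fix such a $\theta$.

Thus, for one large $P$, the first alternative holds for all large $L$ and all $X\in[Y(2P),L/2]$. Since $4a/\beta\le2x_0/\theta$, we obtain
$$x_0\ge\theta X/3,\qquad\bar F(x_0)\ge\exp\big(-CX^{2/(2+\theta)}\big).$$
For fixed $X$, (18) keeps $x_0$ bounded as $L\to\infty$. So these bounds pass to $\bar F_\infty$. Therefore $Y(P)\ge cP^{2+\theta}$ for all large $P$.

**Second slide.** There are now arbitrarily large $P$ with $Y(2P)-Y(P)\ge cP^{2+\theta}$. Apply Lemma 5.6 with exponent $1$ in place of $\theta$. Choose $S\asymp P^{1-\theta}$ to be a multiple of $4\pi$ that satisfies its hypothesis. Then $a=S/p\le Cp^{-\theta}$. Take $\beta=p^{-2-\theta}$, which exceeds $6a^2/p^2$ for large $P$.

Suppose the second alternative occurs for arbitrarily large $P$. Apply Proposition 4.4 with (22) and $\gamma=\theta/4$. We have
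$$\beta p^2=O(p^{-\theta}),\qquad\beta p\ell=O(p^{-\theta/2}\log p),\qquad a\varepsilon p=O(p^{-\theta/4}\log p).$$
So the right side of (8) tends to zero. But $ap/2=S/2+o(1)$ after normalization, and $S/2\in2\pi\mathbb Z$. So the left side tends to $2$, a contradiction.

Thus, for one large $P$, the first alternative holds for all large $L$ and all $X\in[Y(2P),L/2]$. It provides $x_0\in[X-Cp^2,L/2]$ with $\bar F(x_0)=e^{-p^2/2}$ and $p\le CX^{1/3}$. Some point within distance one of $x_0$ has $F\ge e^{-p^2}$. Proposition 5.1 bounds the number of zeros up to that point by $Cp^4$. Applying (17) with $s=Cp^2$ bounds the remaining zeros in $[0,X]$ by $Cp^4$ as well. Hence $Z(X)\le CX^{4/3}$. For $X\le Y(2P)$, the bound $Z(X)\le CX^2$ suffices. ∎

**Theorem 5.8.** Fix $\rho>0$, and consider the model of Section 1.2 with $\sigma^2=mT/\rho$. There are $c,C,T_0>0$, depending only on $\rho$, such that the following hold for $T<T_0$ and $C\sqrt T\le x\le\frac12$.

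1. The optimal weighted design is unique and symmetric. The number of its support points in $[0,x]$ lies between $c(x/\sqrt T)^{4/3}$ and $C(x/\sqrt T)^{4/3}$.
2. Under this design, the posterior variance of $u(x,T)$ is at least $1-Ce^{-c(x/\sqrt T)^{2/3}}$ times its maximum over the rod.
3. There is $m_0(\rho,T)$ such that, for $m\ge m_0$, every D-optimal design with $m$ point measurements obeys the bounds of part (1) for its number of distinct locations. This holds both in $[0,x]$ and in $[1-x,1]$.

In particular, the total number of locations in parts (1) and (3) has order $T^{-2/3}\asymp N^{4/3}$.

*Proof.* Put $X=Lx$. Corollary 5.3 gives at least $cX^{4/3}$ atoms in $(0,X)$. Every atom is a zero of $f$, so Proposition 5.7 gives at most $CX^{4/3}$ atoms in $[0,X]$. Together with Proposition 3.1, this proves part (1). Part (2) is (18).

For part (3), fix $T$. Let $\mu_m$ be any sequence of rescaled D-optimal designs, with posterior variances $v_m$. The measure $\mu$ is a weak limit of designs with $m$ measurements, so $\Psi(\mu_m)\to\Psi(\mu)$. By uniqueness, $\mu_m\to\mu$ weakly, and hence $v_m\to v$ locally uniformly on $\mathbb C$. Every neighborhood of an atom of $\mu$ eventually contains a location of $\mu_m$. This gives the lower bound.

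Let $y$ be a location of $\mu_m$. Moving one measurement from $y$ to a maximizer of $v_m$ changes $\Psi$ by
$$\frac{\rho L}m\big(\max v_m-v_m(y)\big)+O(m^{-2}).$$
This change cannot be positive, so $v_m(y)\ge\max v_m-O(1/m)$. Thus every location lies within $o(1)$ of a zero of $f$, and in particular in the interior of the rod. Differentiating $\Psi$ with respect to one measurement location then gives $v_m'(y)=0$.

By Hurwitz's theorem, $v_m'$ eventually has at most $j-1$ zeros near a zero of $f$ of multiplicity $j$. So $\mu_m$ has at most $Z(X)$ distinct locations in $[0,X]$ when $X$ is not a zero of $f$, and at most $Z(X+1)$ uniformly in $X$. Proposition 5.7 and symmetry complete the proof. ∎
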